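# An Exponential Cost of Noise Unconditioning in Controllable Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-unconditioned denoising replaces a family of scores by the gradient of one landscape, and recent theory shows that this is enough for generation. We show that it is not enough for control. Consider data in the unit ball of $\mathbb R^d$, reweighted by a quadratic penalty of strength $\lambda\le d/96$. One noise-conditioned score evaluation gives the mean of the reweighted distribution. From the exact unconditioned landscape, estimating this mean takes $e^{\Omega(\lambda)}$ calls in the worst case. When also $\lambda\le\sqrt d$, sampling takes $\Theta(e^{\lambda/2})$ calls, the cost of rejection sampling with no landscape at all. The cause is that the landscape is a Newtonian potential, so a data point can be shielded perfectly. An exponential gap persists for finite training sets of low intrinsic dimension, fine finite schedules, and every power-law loss weighting. We also show what survives: a repulsive logarithmic penalty samples the blind posterior, and a single zero coordinate appended before training makes a constant number of such samples sufficient for $\lambda\le\sqrt d$.

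## 1 Introduction and Background

A trained diffusion model is both a generator and a prior. As a prior, it is combined at inference time with a measurement, a reference sample, or a design objective. Standard models receive the noise level as an input (Song et al., 2021). That input can often be removed at little cost to generation (Sun et al., 2025; Kadkhodaie et al., 2026).

Zhou, Zhang, and Wright (2026b) develop this into an optimization framework. Generation becomes ascent on a fixed landscape, and control becomes ascent on that landscape minus a penalty. They prove convergence of the guided flow and leave its output distribution uncharacterized. Before analyzing any particular guided method, one can ask about the landscape itself:

> *Can one fixed landscape do the control work of a noise-conditioned model, at comparable cost?*

We prove that it cannot, whatever algorithm uses it.

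**From many scores to one landscape.** For centers $\mu_1,\dots,\mu_M$ and scales $\sigma_i=\sigma_{\min}e^{(i-1)h}$, $i\le N$, unconditioned score matching targets $\nabla\log p_{MN}$ (Zhou et al., 2026a), where
$$
p_{MN}(x)\propto\sum_{j,i}\sigma_i^2\,\mathcal N(x;\mu_j,\sigma_i^2I).
\tag{1.1}
$$
With the weight $\sigma_i^2$, the Laplacians of intermediate scales cancel up to a grid residual. This source–sink identity is the basis of the coverage theorem of Zhou et al. (2026b).

**The simplest control task.** Let $Q$ be the data distribution and $p_\sigma=Q*\mathcal N(0,\sigma^2I)$. To generate near a reference point $y$, use the penalty $\|z-y\|^2/2$ with strength $\lambda$. We place $y$ at the origin and scale the data into the unit ball. The target is the posterior
$$
Q_\lambda(dz)\propto e^{-\lambda\|z\|^2/2}Q(dz),\qquad
\int z\,Q_\lambda(dz)=\sigma^2\nabla\log p_\sigma(0),\quad\sigma=\lambda^{-1/2}.
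\tag{1.2}
$$
A conditioned model returns its mean in one evaluation, by Tweedie's formula above. Reverse diffusion started from $y$ at level $\sigma$ samples it.

**Why one landscape can hide data.** The source–sink identity makes the ideal landscape a Newtonian potential. Move a data point by Brownian motion until it leaves a cell, and average over the motion. Outside the cell, the potential does not change at all. The landscape there cannot tell whether the noise belongs to the data or to the corruption. The penalty can, since the moved point has a much larger norm. We fit exponentially many such cells into the ball and leave one point unmoved.

**Relation to prior work.** Theory for blind denoisers explains when the noise input is dispensable. Kadkhodaie et al. (2026) prove sampling guarantees under low intrinsic dimension, Sahraee-Ardakan et al. (2026) study the marginal energy, and Shen (2026) studies estimation of the noise level. We know of no earlier query separation between conditioned and unconditioned models.

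Known hardness results for posterior sampling rest on computational assumptions and concern anisotropic measurements or rewards (Gupta et al., 2024; Bruna and Han, 2024; Moitra et al., 2026). Task (1.2) is easy in their models. Xun and Price (2026) prove polynomial query lower bounds for unconditional sampling with inexact conditioned scores. We use their null-versus-planted form of argument, but our first bound is exponential and holds for exact answers.

Sweeping mass to a boundary without changing the outside potential is classical balayage (Landkof, 1972). Newtonian potentials entered generative modeling through Poisson flow (Xu et al., 2022; 2023).

The paper makes three contributions.

- **A sharp separation for the exact landscape.** For $\lambda\le\min\{\sqrt d,d/96\}$, access to the landscape improves on plain rejection sampling by at most a constant factor in the worst case.
- **Persistence in finite models.** The gap holds for finite training sets and fine finite schedules, for score, noise, and data prediction, under any power-law weighting.
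- **Control that survives.** We give a penalty whose ascent samples the blind posterior, and show that this handles typical observations and zero-padded data.

## 2 A Fixed Landscape and Hidden Data

Throughout, $d\ge3$.

### 2.1 The landscape and its oracle

As the grid is refined and the cutoffs tend to $0$ and $\infty$, the sum (1.1) becomes proportional to $\int_0^\infty\sigma p_\sigma\,d\sigma$, and hence to
$$
u_Q(x)=\int\|x-z\|^{2-d}\,Q(dz).
\tag{2.1}
$$
The center responsibilities become the *blind posterior*
$$
w_x(dz)=\|x-z\|^{2-d}\,Q(dz)/u_Q(x).
\tag{2.2}
$$
Since $-\Delta u_Q$ is a multiple of $Q$, the landscape determines the data. The issue is the cost of extracting what it contains.

We allow adaptive randomized algorithms with unlimited computation. One *call* returns any one of the following:

1. the germ of $u_Q$ at a chosen point, which includes its exact value, score, and all higher derivatives that exist there;
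2. a draw from $Q$, representing a complete run of a perfect generator;
3. a draw from $w_x$ at a chosen point with $u_Q(x)<\infty$.

Penalty-guided ascent is such an algorithm, with any step sizes, guidance schedule, injected noise, or restarts. Let $\mathsf C(d,\lambda)$ be the least number of calls with which one algorithm samples $Q_\lambda$ within total variation $1/4$ for every $Q$ on the closed unit ball.

### 2.2 Exact evaluations do not beat rejection sampling

Accepting a draw $z\sim Q$ with probability $e^{-\lambda\|z\|^2/2}$ costs at most $e^{\lambda/2}$ draws on average. To match this from below, take $K$ separated points $z_k$ of small norm $r$. Let $D_k$ be a slightly shrunken Voronoi cell of $z_k$ within the unit ball. Let $\omega_k$ be the distribution of the point where Brownian motion from $z_k$ leaves $D_k$, and set
$$
Q^0=\frac1K\sum_j\omega_j,\qquad
Q^k=Q^0+\frac1K(\delta_{z_k}-\omega_k).
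\tag{2.3}
$$
The landscapes of $Q^k$ and $Q^0$ agree outside $\overline{D_k}$, so identifying $k$ is an unstructured search. In high dimension, Brownian motion almost always reaches the unit sphere before it reaches a wall of its cell. Each $\omega_j$ therefore has likelihood about $e^{-\lambda/2}$, and $z_k$ dominates the posterior for $K$ nearly as large as $e^{\lambda/2}$.

**Theorem 2.1 (Cost of control without the noise input).** *For $0<\lambda\le d/96$,*
$$
\frac1{32}\exp\!\Big(\frac\lambda2-\frac{12\lambda^2}{d}\Big)-1
\;\le\;\mathsf C(d,\lambda)\;\le\;\big\lceil2e^{\lambda/2}\big\rceil .
\tag{2.4}
$$
*The upper bound uses only draws from $Q$. In the same range, at least $e^{3\lambda/8}/160-1$ calls are needed in the worst case for each of two tasks: estimating the mean of $Q_\lambda$ within $1/8$ with probability $1/2$, and sampling $Q_\lambda$ within Wasserstein-1 distance $1/20$. For $\lambda\ge d/96$, we have $\mathsf C(d,\lambda)\ge e^{d/256}/32-1$.*

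The proof is in Appendix A. The two sides of (2.4) have the same order when $\lambda=O(\sqrt d)$, and the same leading exponent whenever $\lambda\to\infty$ with $\lambda=o(d)$. By (1.2), simulating a single conditioned score evaluation can cost $e^{\Omega(d)}$ unconditioned ones.

### 2.3 Finite training sets, finite schedules, and other losses

Theorem 2.1 uses an ideal schedule, non-atomic data, and the particular weight $\sigma^2$. None of these is responsible for the gap. For $\alpha\in\mathbb R$ and $\gamma\in[0,2]$, regress a state-only network on $(\mu_j-X)/\sigma_i^\gamma$ with loss weight $\sigma_i^\alpha$. The exact target is
$$
F(x)=\frac{\sum_{j,i}\sigma_i^{\alpha-\gamma}\,\mathcal N(x;\mu_j,\sigma_i^2I)\,(\mu_j-x)}
{\sum_{j,i}\sigma_i^{\alpha}\,\mathcal N(x;\mu_j,\sigma_i^2I)}.
\tag{2.5}
$$
For $\alpha=\gamma=2$ this is $\nabla\log p_{MN}$. The cases $\gamma=1$ and $\gamma=0$ are noise and data prediction. Call a field $\widetilde F$ *$\delta$-accurate* if
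$$
\|\widetilde F(x)-F(x)\|\le\delta\,(1+\|x\|)^{2-\gamma}\qquad\text{for every }x.
\tag{2.6}
$$
For scores, this is a uniform error bound on all of $\mathbb R^d$.

We replace $\omega_k$ by finitely many points on concentric spheres around $z_k$, with signed weights that cancel the leading terms of the distant field. A small mass at the origin masks what remains at short range.

**Theorem 2.2 (Separation in finite models).** *Fix $\alpha\in\mathbb R$, $\gamma\in[0,2]$, $r\in(0,1/8]$ and $A\ge1$. There are constants $c,C>0$ with the following property. Suppose $C\log d\le\lambda\le cd$ and $e^{-A\lambda}\le\delta\le1$, and let the geometric schedule satisfy*
$$
\sigma_{\min}\le\frac r{4\sqrt d},\qquad
\sigma_{\max}\ge4,\qquad
h\le\frac c{\sqrt{\lambda d}},\qquad
\frac{N\sigma_{\max}}{\sigma_{\min}}\le e^{A\lambda}.
\tag{2.7}
$$
*Put $K=\lfloor e^{(1-7r)\lambda/2}\rfloor$. Then there are points $z_1,\dots,z_K$ at mutual distance at least $r$, empirical distributions $Q^k$ on $M\le e^{C\lambda}$ centers in the unit ball (repetitions allowed), and $\delta$-accurate versions $\widetilde F^k$ of their fields, such that:*

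1. *The posterior $Q^k_\lambda$ gives $z_k$ mass at least $1-r/16$.*
2. *If $k$ is uniform, an algorithm using $q$ evaluations of $\widetilde F^k$ or draws from $Q^k$ outputs a point at distance less than $r/2$ from $z_k$ with probability at most*
$$
\frac{Cd\,(q+1)}{K}\max\Big\{1,\frac1{\delta\sigma_{\max}^2}\Big\}.
$$

The proof is in Appendix B. The schedule may contain the level $\lambda^{-1/2}$, where one conditioned score evaluation with error $\delta$ locates $z_k$ within $r/4$.

With $\delta=e^{-A\lambda}$ and $\sigma_{\max}=\delta^{-1/2}$, a schedule of $O(\lambda^{3/2}\sqrt d)$ levels satisfies (2.7). The lower bound is then $\Omega(K/d)$, although the error can be smaller than any fixed power of the hidden mass. With a bounded $\sigma_{\max}$, the choice $\delta=e^{-\lambda/4}$ still gives an exponential bound for $r<1/14$.

**Remark 2.3 (Low intrinsic dimension).** These training sets have $\log M=O(\lambda)$. For $\lambda/d$ small, they satisfy the intrinsic-dimension assumption under which Kadkhodaie et al. (2026) justify blind generation. At $\lambda=\log^2d$, the intrinsic dimension is polylogarithmic and the cost of control is already superpolynomial.

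## 3 Blind Posteriors, Typical Observations, and Padding

We now locate the boundary of the obstruction. The third kind of call in Section 2.1 has an optimization form, and it solves two versions of the control task.

### 3.1 A repulsive penalty samples the blind posterior

Inversion about $y$ turns $\|x-y\|^{d-2}u_Q(x)$ into another Newtonian potential, whose charges are proportional to the blind posterior weights. Inversion preserves gradient lines. This suggests starting next to $y$ and following
$$
\dot x=\nabla\big[\log u_Q(x)+(d-2)\log\|x-y\|\big].
\tag{3.1}
$$
The penalty is independent of the data, has no tunable strength, and pushes away from the observation.

**Theorem 3.1 (Posterior sampling by penalty-guided ascent).** *Let $Q$ have finite support $\{\mu_j\}$, let $\rho=\min_j\|\mu_j-y\|>0$, and let $0<\varepsilon\le\rho/2$. Start (3.1) uniformly on the sphere of radius $\varepsilon$ about $y$. The trajectory ends at a center almost surely, and for every $j$,*
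$$
e^{-2d\varepsilon/\rho}\le\frac{\mathbb P[\text{it ends at }\mu_j]}{w_y(\{\mu_j\})}\le e^{2d\varepsilon/\rho}.
$$

This is a deterministic counterpart of the Doob-transform sampler of Christensen et al. (2025). Appendix C.1 proves it by combining the Kelvin transform with the flux argument of gravitational allocation and Poisson flow (Nazarov et al., 2007; Xu et al., 2022).

### 3.2 When the blind posterior is enough

**Proposition 3.2 (Two easy regimes).** *Let $Q$ be supported in the unit ball and $\sigma=\lambda^{-1/2}$.*

1. *Let $Y\sim p_\sigma$. Rejection from $w_Y$ samples the Gaussian posterior given $Y$ exactly. On an event $\mathcal G$ of probability at least $1-e^{-d/2}$, the number $\mathcal T$ of draws satisfies*
$$
\mathbb E[\mathcal T\mathbf 1_{\mathcal G}]\le(\lambda+4d)/\sqrt{\pi(d-2)}.
$$
2. *Append one zero coordinate to the data and form the landscape in $\mathbb R^{d+1}$. Then $Q_\lambda$ can be sampled exactly with at most $\exp\big(\lambda^2/(4(d-1))\big)$ blind posterior draws on average.*

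The first part shows that the difficulty comes from reference points that are not typical noisy data. A user who chooses both the reference and the penalty strength has no reason to respect that restriction.

The second part is a one-coordinate version of the alignment between Poisson flow and diffusion in Xu et al. (2023). The extra coordinate acts as a noise input. For $\lambda\le\sqrt d$ and large $d$, it lowers the cost from $\Theta(e^{\lambda/2})$ to $O(1)$ calls in the same oracle model.

## 4 Conclusion

The cancellation across scales that makes the unconditioned landscape a faithful generator also lets it conceal data. In the worst case, generating near a reference point from this landscape costs as much as generating unconditionally and rejecting. A noise input removes the obstruction, and for moderate penalties so does one spare coordinate.

These are worst-case statements about regression targets. They do not assert that a trained conditioned network is accurate at atypical inputs, and they are compatible with the empirical robustness reported by Zhou et al. (2026b). Theorem 2.1 has exact answers, whereas Theorem 2.2 permits adversarial errors within (2.6) and requires a fine grid. We leave open the exact exponent for $\lambda$ of order $d$ or larger.

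## Notation and Rough Guide

Appendix A treats the exact landscape, Appendix B the finite models, and Appendix C the results of Section 3. We write $(a)_j=a(a+1)\cdots(a+j-1)$, and $|S^{d-1}|$ for the area of the unit sphere.

For $\theta$ uniform on that sphere, we use the standard bounds
$$
\mathbb Ee^{s\theta_1}\le e^{s^2/(2d)},\qquad
\mathbb P[\theta_1\ge s]\le e^{-ds^2/2}\qquad(s\ge0),
\tag{S}
$$
and Newton's shell theorem,
$$
\mathbb E\|x-\rho\theta\|^{2-d}=\max\{\|x\|,\rho\}^{2-d}\le\|x\|^{2-d}.
\tag{N}
$$

## Appendix A: Exact Shielding and the Sharp Lower Bound

### A.1 Reduction to search

**Lemma A.1 (Search bound).** *Let $z_1,\dots,z_K$ have mutual distances at least $r$. Let oracles $\mathcal O^0,\dots,\mathcal O^K$ answer each call as a function of the call and a fresh random seed. Suppose that, for every call and seed, $\mathcal O^k$ differs from $\mathcal O^0$ for at most $\ell$ indices $k$. If $k$ is uniform on $\{1,\dots,K\}$, an algorithm making $q$ calls to $\mathcal O^k$ outputs a point at distance less than $r/2$ from $z_k$ with probability at most $(\ell q+1)/K$.*

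*Proof.* Fix the seeds and the algorithm's randomness, and run it on $\mathcal O^0$ for at most $q$ calls. For all but $\ell q$ indices, the run on $\mathcal O^k$ is identical. The common output is at distance less than $r/2$ from at most one $z_k$. Average over the randomness. ∎

### A.2 The hard family

**Proposition A.2 (A shielded atom).** *Let $0<r\le1/2$, $0<\lambda\le r^2d/24$ and $1\le K\le e^{\lambda/2}$. There are points $z_k$ of norm $r$ at mutual distance at least $r$, and distributions $Q^0,\dots,Q^K$ on the unit ball, such that*
$$
Q^k_\lambda(\{z_k\})\ge1-2Ke^{-\lambda(1-r^2)/2}\qquad(1\le k\le K),
\tag{A.1}
$$
*and the oracles of Section 2.1 satisfy Lemma A.1 with $\ell=2$.*

*Proof.* **Disjoint cells.** By (S), a cap $\{\theta:\langle\theta,v\rangle\ge1/2\}$ has measure at most $e^{-d/8}$. Since $K\le e^{d/192}$, we can greedily choose unit vectors $v_1,\dots,v_K$ with pairwise inner products below $1/2$. The points $z_k=rv_k$ are then more than $r$ apart. Put $n_{kj}=(z_j-z_k)/\|z_j-z_k\|$ and
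$$
D_k=\{x:\|x\|<1,\ \langle x-z_k,n_{kj}\rangle<r/3\text{ for all }j\ne k\}.
$$
Each $D_k$ is open and contains $z_k$. A point of $\overline{D_k}\cap\overline{D_j}$ would give $\|z_j-z_k\|\le2r/3$ on adding the two wall inequalities. Hence the closures are disjoint. Let $\omega_k$ be the Brownian exit distribution of $D_k$ from $z_k$, and define $Q^0,Q^k$ by (2.3).

**Exact shielding.** If $x\notin\overline{D_k}$, then $z\mapsto\|x-z\|^{2-d}$ is harmonic near $\overline{D_k}$. Optional stopping gives
$$
u_{\omega_k}(x)=\|x-z_k\|^{2-d},\qquad\text{so}\qquad u_{Q^k}(x)=u_{Q^0}(x).
\tag{A.2}
$$

**The walls receive little mass.** Fix $j\ne k$. Set $g=r^2d/16$, $s=rd/4-g>0$, and
$$
H(x)=\exp\big(s\langle x-z_k,n_{kj}\rangle-g\|x\|^2/2\big).
$$
On the unit ball,
$$
\Delta H/H=\|sn_{kj}-gx\|^2-gd\le(s+g)^2-gd=0.
$$
Therefore $\int H\,d\omega_k\le H(z_k)\le1$. On the wall $\langle x-z_k,n_{kj}\rangle=r/3$,
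$$
\log H\ge\frac{r^2d}{12}-g\Big(\frac r3+\frac12\Big)\ge\frac{r^2d}{24}\ge\lambda.
$$
Each wall thus has $\omega_k$-mass at most $e^{-\lambda}$, and all walls together have mass at most $e^{-\lambda/2}$. The remaining mass lies on the unit sphere, so
$$
\int e^{-\lambda\|z\|^2/2}\,\omega_k(dz)\le2e^{-\lambda/2}.
$$
The atom has likelihood $e^{-\lambda r^2/2}$, which proves (A.1).

**Each call tests at most two indices.** By (A.2), the germs of $u_{Q^k}$ and $u_{Q^0}$ at $x$ agree unless $x\in\overline{D_k}$. This holds for at most one $k$.

A draw from $Q^0$ selects a uniform index $j$ and then a point from $\omega_j$. The same draw serves for $Q^k$ unless $j=k$, when we return $z_k$.

For blind posterior draws, each $u_{\omega_j}$ is finite everywhere. Indeed, it is at most $\|x-z_j\|^{2-d}$ by superharmonicity, and $\omega_j$ is supported away from $z_j$. A draw at $x$ for $Q^0$ selects $j$ with probability proportional to $u_{\omega_j}(x)$, and then a point from the reweighted $\omega_j$. If $x\notin\overline{D_k}$, (A.2) shows that the selection probabilities for $Q^k$ are the same. The answers can therefore differ only if $x\in\overline{D_k}$ or $j=k$. ∎

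### A.3 Proof of Theorem 2.1

**Upper bound.** Each rejection trial succeeds with probability at least $e^{-\lambda/2}$. All $\lceil2e^{\lambda/2}\rceil$ trials fail with probability at most $e^{-2}<1/4$.

**Total variation.** By Lemma A.1 and Proposition A.2, locating $z_k$ with probability $1/2$ requires $q\ge K/4-1/2$. Take
$$
r^2=24\lambda/d,\qquad K=\lfloor e^{\lambda(1-r^2)/2}/8\rfloor .
$$
Here and below the claim is trivial if $K=0$. Otherwise (A.1) gives $z_k$ posterior mass at least $3/4$. A valid sampler outputs it with probability at least $1/2$, which yields (2.4).

**Mean and Wasserstein distance.** Take $r=1/2$ and $K=\lfloor e^{3\lambda/8}/40\rfloor$. The posterior mass away from $z_k$ is at most $1/20$, so
$$
\int\|z-z_k\|\,Q^k_\lambda(dz)\le3/40.
$$
An estimate within $1/8$ of the mean is within $1/5<r/2$ of $z_k$. A sample $X$ with Wasserstein error $1/20$ has $\mathbb E\|X-z_k\|\le1/8$, so $\|X-z_k\|<1/4$ with probability at least $1/2$. Both tasks require $q\ge K/4-1/2$.

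**Stronger penalties.** For $\lambda'\ge\lambda$, dilating the data by $\sqrt{\lambda/\lambda'}$ turns strength $\lambda$ into $\lambda'$ and transforms calls one for one. Thus $\mathsf C(d,\cdot)$ is nondecreasing. At $\lambda=d/96$, the exponent in (2.4) is $d/256$. ∎

## Appendix B: Finite Training Sets and Finite Schedules

This appendix proves Theorem 2.2. We choose $c$ small and then $C$ large in terms of $(\alpha,r,A)$, so that $\lambda$, $d$ and $d/\lambda$ are as large as needed. Put
$$
b=(3+|\alpha|)A\lambda,\qquad T^2=\frac{r^2d}{640\,b},\qquad R=\frac{\sigma_{\max}\sqrt d}{4}.
$$
Then $e^b$ bounds each of $e^\lambda$, $d$, $1/\delta$, $N\sigma_{\max}/\sigma_{\min}$ and $(\sigma_{\max}/\sigma_{\min})^{|\alpha-2|}$. Also $b\le d$, $T\le\sqrt d\le R$ and $R\ge\sigma_{\max}$. Decreasing $c$ makes $T$ as large as needed.

### B.1 Kernel estimates

For $\kappa\in\mathbb R$ with $a=(d-\kappa)/2>0$, define a discrete kernel and its continuous counterpart:
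$$
\phi_\kappa(x)=h\sum_{i=1}^N\sigma_i^{-2a}e^{-\|x\|^2/(2\sigma_i^2)},\qquad
\psi_\kappa(x)=\int_0^\infty\sigma^{-2a}e^{-\|x\|^2/(2\sigma^2)}\frac{d\sigma}\sigma
=\frac{\Gamma(a)}2\Big(\frac{\|x\|^2}2\Big)^{-a}.
$$
We use only $|\kappa|\le|\alpha|+2$, so $d/3\le a\le2d/3$.

**Lemma B.1 (Quadrature).** *We have $\phi_\kappa\le2\psi_\kappa$ everywhere, and $|\phi_\kappa-\psi_\kappa|\le e^{-20b}\psi_\kappa$ for $r/2\le\|x\|\le2R$.*

*Proof.* **The infinite grid.** Extend the sum to all $i\in\mathbb Z$. Poisson summation in $\log\sigma$ shows that its relative difference from $\psi_\kappa$ is at most
$$
\sum_{j\ne0}|\Gamma(a+\mathrm i\pi j/h)|/\Gamma(a).
$$
In the product $|\Gamma(a+\mathrm it)/\Gamma(a)|^2=\prod_{n\ge0}(1+t^2/(a+n)^2)^{-1}$, keep the factors with $n\le d/3$. This gives $|\Gamma(a+\mathrm it)|/\Gamma(a)\le(1+t^2/d^2)^{-d/6}$.

Let $\epsilon=\min\{1,\lambda/(c^2d)\}$, so that $\epsilon d\ge\lambda/c$. By (2.7), the relative difference is at most
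$$
2\sum_{j\ge1}(1+\epsilon j^2)^{-d/6}
\le2(1+\epsilon)^{1-d/6}\sum_{j\ge1}\frac1{\epsilon j^2}
\le8d\,e^{-\lambda/(12c)}\le\tfrac12e^{-20b}.
$$
This also proves the first assertion.

**The omitted levels.** In the stated range, the summand increases in $\sigma$ below $\sigma_{\min}$ and decreases above $\sigma_{\max}$. The omitted terms are therefore bounded by the corresponding integrals. For a Gamma variable $G$ of shape $a$, their relative size is at most
$$
\mathbb P[G\ge2d]+\mathbb P[G\le d/8]\le2^ae^{-d}+2^{-a}e^{d/8}\le2e^{-d/10}\le\tfrac12e^{-20b}.\qquad∎
$$

Write
$$
\phi=\phi_\alpha,\qquad f(x)=-x\,\phi_{\alpha-\gamma}(x)/\phi(x),\qquad
\Phi=(\phi,\phi f),\qquad\Psi=(\psi_\alpha,\nabla\psi_{\alpha-\gamma+2}).
$$
The field (2.5) of a positive measure $\nu$ is $((\phi f)*\nu)/(\phi*\nu)$. Since $\nabla\psi_{\kappa+2}=-x\psi_\kappa$, Lemma B.1 gives $\|\Phi-\Psi\|\le e^{-20b}\|\Psi\|$ on its range.

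Using $2R\le e^b$ and $\sigma_i^{-\gamma}\le\sigma_{\min}^{-2}\le e^{2b}/16$, termwise differentiation gives, for $\|x\|\le2R$,
$$
1+\|f\|\le e^{3b},\qquad\|\nabla\log\phi\|\le e^{3b},\qquad\|D\Phi\|\le e^{6b}\phi.
\tag{B.1}
$$
The ratio $\phi/\phi_2$ varies by a factor of at most $e^b$, and $\phi_2$ decreases with the radius. Hence Lemma B.1 also gives, for every $x'$,
$$
\frac{\phi(x')}{\phi(x)}\le4e^b\Big(\frac t{\|x'\|}\Big)^{d-2}
\qquad\text{whenever }\max\{\|x\|,r/2\}\le t\le2R.
\tag{B.2}
$$

### B.2 Replacing an atom by concentric spheres

Set $J=\lfloor r\lambda/(4\log(8/r))\rfloor$ and $L=\lceil J/r\rceil$. For $0\le l\le J$, let
$$
\rho_l^2=(1-r)^2\frac{L+l}{L+J},\qquad
\eta_l=\prod_{0\le i\le J,\ i\ne l}\frac{L+i}{i-l},\qquad
\Lambda=\sum_l|\eta_l|.
$$
The $\eta_l$ are the Lagrange weights for extrapolation from the consecutive integers $L,\dots,L+J$ to zero. They are therefore integers, with
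$$
\sum_l\eta_l=1,\qquad\sum_l\eta_l\rho_l^{2j}=0\quad(1\le j\le J).
$$
Moreover, $1-2r\le\rho_l\le1-r$ and
$$
1\le\Lambda\le\frac{(2(L+J))^J}{J!}\le(8/r)^J\le e^{r\lambda/4}.
$$

**Lemma B.2 (Approximate shell theorem).** *For $\|x\|\ge T/2$,*
$$
\Big\|\Psi(x)-\sum_l\eta_l\,\mathbb E\Psi(x-\rho_l\theta)\Big\|\le e^{-20b}\|\Psi(x)\|.
$$

*Proof.* Pizzetti's formula expands the spherical mean of an analytic function $\psi$ as $\sum_j\rho^{2j}\Delta^j\psi/(4^jj!\,(d/2)_j)$. Since $\Delta\|x\|^{-2a}=4a(a+1-d/2)\|x\|^{-2a-2}$, it gives
$$
\mathbb E\psi_\kappa(x-\rho\theta)=\psi_\kappa(x)\sum_{j\ge0}\frac{(a)_j(1-\kappa/2)_j}{(d/2)_j\,j!}\Big(\frac\rho{\|x\|}\Big)^{2j}.
$$
Both sides are analytic in $\rho$, so the identity holds for all $\rho<\|x\|$.

The $j$th coefficient has magnitude at most $(2+|\kappa|)^j$. Taking the gradient multiplies the $j$th term, relative to $\nabla\psi_\kappa$, by $1+j/a\le2^j$. The weights $\eta_l$ reproduce the term $j=0$ and cancel the terms $1\le j\le J$. The relative remainder in either component of $\Psi$ is thus at most
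$$
\Lambda\sum_{j>J}\Big(\frac{8(4+|\alpha|)}{T^2}\Big)^j.
$$
Both $J$ and $b$ are proportional to $\lambda$, with constants independent of $c$. For $T$ large, the bound is below $e^{-20b}$. ∎

**The training sets.** Let $n=\lceil2\Lambda^2e^{32d/T^2+40b}\rceil=e^{O(\lambda)}$. Draw independent uniform unit vectors $v_k$ and $\theta_{ki}$, for $k\le K$ and $i\le n$. Put $z_k=rv_k$, and let $\omega_{kl}$ be uniform on the $2n$ points $z_k\pm\rho_l\theta_{ki}$. These points have norms in $[1-3r,1]$.

Choose a multiple $m_0$ of $1/(2n)$ in $[e^{-\lambda/2}/2,\,e^{-\lambda/2}]$, and define
$$
\omega_k=\sum_l|\eta_l|\,\omega_{kl},\qquad
\xi_k=\delta_{z_k}-\sum_l\eta_l\,\omega_{kl},\qquad
\nu^0=m_0\delta_0+\sum_k\omega_k,\qquad
\nu^k=\nu^0+\xi_k.
$$
The $\nu^k$ are nonnegative, have equal total mass, and assign multiples of $1/(2n)$ to points. Their normalizations $Q^k$ are empirical distributions with $M=2n(K\Lambda+m_0)\le e^{C\lambda}$.

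The posterior mass away from $z_k$ is at most
$$
3K\Lambda\,e^{-\lambda(1-3r)^2/2}\,e^{\lambda r^2/2}\le3e^{-r\lambda/4}\le r/16.
$$
This proves the first claim of Theorem 2.2. For the second, we use the following identity for the fields $F^k$ of $\nu^k$:
$$
F^k(x)-F^0(x)=\frac{\int\big(f(x-z)-F^0(x)\big)\,\phi(x-z)\,\xi_k(dz)}{\phi*\nu^k(x)}.
\tag{B.3}
$$

### B.3 Queries within radius $R$

For $\|x\|\le R$, define
$$
\mathcal E_k(x)=\frac{\|\Phi*\xi_k(x)\|}{\phi(x)},\qquad
S_k(x)=\frac{\phi*(\delta_{z_k}+\omega_k)(x)}{\phi(x)}.
$$
We have $\phi*\nu^k\ge m_0\phi\ge e^{-b}\phi$. So (B.1) and (B.3) give
$$
\|F^k(x)-F^0(x)\|\le e^{4b}\mathcal E_k(x),\qquad\mathcal E_k(x)\le e^{3b}S_k(x).
\tag{B.4}
$$
Call $k$ *bad at $x$* if $\mathcal E_k(x)>e^{-7b}$ or $S_k(x)>e^{5b}$. For fixed $x$, these events are independent across $k$.

**Lemma B.3 (One query and one index).** *For each fixed $x$ with $\|x\|\le R$, the index $k$ is bad at $x$ with probability at most $e^{-2b}$.*

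*Proof.* Write $x'=x-z_k$. By (B.2) and (N), for any $t$ admissible in (B.2),
$$
\mathbb E[S_k\mid z_k]\le4e^b(1+\Lambda)(t/\|x'\|)^{d-2}\le e^{2b}(t/\|x'\|)^{d-2}.
\tag{B.5}
$$

**Short range: $\|x\|\le T$.** By (S), we have $\langle x,z_k\rangle\le r^2/4$ except with probability $e^{-r^2d/(32T^2)}=e^{-20b}$. On this event $\|x'\|^2\ge\|x\|^2+r^2/2$. With $t^2=\|x\|^2+r^2/4$,
$$
(t/\|x'\|)^{d-2}\le\Big(1-\frac{r^2}{8T^2}\Big)^{d/4}\le e^{-20b}.
$$
Markov's inequality gives $\mathbb P[S_k>e^{-10b}]\le e^{-20b}+e^{-8b}$. Outside this event, (B.4) shows that $k$ is not bad.

**Middle range: $T\le\|x\|\le R$.** Take $t=\|x\|$ and $W=(\|x\|/\|x'\|)^{d-2}$. By (N), $\mathbb EW\le1$. Hence $\mathbb ES_k\le e^{2b}$ and $\mathbb P[S_k>e^{5b}]\le e^{-3b}$.

For $\|z\|\le1$, the point $x-z$ lies in the range of Lemma B.1. There $\|\Psi\|\le2e^{3b}\phi$, so (B.2) gives
$$
\|\Psi(x-z)\|/\phi(x)\le8e^{4b}\,(\|x\|/\|x-z\|)^{d-2}.
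\tag{B.6}
$$
We split $\Phi*\xi_k(x)/\phi(x)$ into three parts.

1. Replacing $\Phi$ by $\Psi$ costs at most $2e^{-17b}S_k$.
2. The conditional mean of $\Psi*\xi_k(x)/\phi(x)$ given $z_k$ has norm at most $8e^{-16b}W$, by Lemma B.2 and (B.6).
3. For the fluctuation, note that $\|x'\|\ge T/2\ge2$. Taking the first axis along $x'$, we have $\|x'\|/\|x'\pm\rho_l\theta\|\le e^{4|\theta_1|/T}$. Thus (S) gives
$$
\mathbb E\big(\|x'\|/\|x'\pm\rho_l\theta\|\big)^{2d-4}\le2e^{32d/T^2}.
$$
Given $z_k$, each $\Psi*\omega_{kl}(x)$ averages $n$ independent terms. By (B.6), the conditional mean norm of the fluctuation is at most
$$
8e^{4b}W\Lambda\,\big(2e^{32d/T^2}/n\big)^{1/2}\le8e^{-16b}W.
$$

Together these give $\mathbb E\mathcal E_k\le e^{-14b}$, so $\mathbb P[\mathcal E_k>e^{-7b}]\le e^{-7b}$. ∎

**All queries at once.** Take an $e^{-18b}$-net of the ball of radius $R$ with at most $e^{20bd}$ points. By independence and $K\le e^b$, the probability that some net point has $21d$ bad indices is at most
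$$
e^{20bd}(Ke^{-2b})^{21d}\le e^{-bd}.
$$
The probability that two $z_k$ are closer than $r$ is at most $K^2e^{-d/8}$. These probabilities sum to less than one, so we fix a realization avoiding both events.

Let $\|x\|\le R$, let $x_0$ be a nearest net point, and suppose $k$ is not bad at $x_0$. By (B.1), each $\phi(\cdot-z)$ with $\|z\|\le1$ changes by a factor of at most two on the segment from $x_0$ to $x$. Therefore
$$
\|\Phi*\xi_k(x)\|\le\big(e^{-7b}+2e^{-18b}e^{6b}e^{5b}\big)\phi(x_0)\le6e^{-7b}\phi(x).
$$
By (B.4), $\|F^k(x)-F^0(x)\|\le6e^{-3b}\le\delta$ for all but $21d$ indices.

### B.4 Queries beyond radius $R$

In this subsection $C_0$ denotes absolute constants.

**The top scales dominate.** Let $\|x\|\ge R/2$, and put $\tau=\|x\|^2/(2\sigma_{\max}^2)\ge d/128$. Let $\mathbb E_x$ average over levels with weights proportional to the terms of $\phi(x)$, and set $V=\sigma_{\max}^2/\sigma^2-1\ge0$.

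Relative to the top level, a level has weight at most $(1+V)^de^{-\tau V}$. Since $\log(1+V)\le\sqrt V$, this is at most $e^{-\tau V/2}$ when $V\ge V_0:=512d/\tau$. The function $V^2e^{-\tau V/2}$ decreases beyond $V_0$, and $N\le e^d$. Hence
$$
\mathbb E_xV^2\le V_0^2(1+Ne^{-256d})\le2V_0^2.
$$
In particular, $\mathbb E_xV\le C_0$ and $\tau\,\mathbb E_xV^2\le C_0d$.

Since $f(x)=-x\,\mathbb E_x\sigma^{-\gamma}$,
$$
Df(x)=-(\mathbb E_x\sigma^{-\gamma})I+\operatorname{Cov}_x(\sigma^{-\gamma},\sigma^{-2})\,xx^\top.
$$
Using $0\le(1+V)^{\gamma/2}-1\le V$, we obtain
$$
\|Df(x)\|\le\sigma_{\max}^{-\gamma}\big(1+\mathbb E_xV+2\tau\,\mathbb E_xV^2\big)\le C_0d\,\sigma_{\max}^{-\gamma}.
\tag{B.7}
$$
Let $\beta=\mathbb E_x\sigma^{-2}\le C_0$. For $\|v\|\le1$, Jensen's inequality gives $\phi(x\pm v)\ge\phi(x)e^{\mp\beta\langle x,v\rangle-\beta/2}$. Consequently,
$$
\phi(x)\le C_0\big(\phi(x+v)+\phi(x-v)\big).
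\tag{B.8}
$$

**Few indices matter.** Now let $\|x\|>R$, so that $\|x-z\|\ge R/2$ on the unit ball. Put $\pi_k=\phi*\omega_k(x)/\phi*\nu^0(x)$; then $\sum_k\pi_k\le1$.

The points of $\omega_k$ come in pairs symmetric about $z_k$, and its mass is at least one. So (B.8) gives $\phi*|\xi_k|(x)\le C_0\pi_k\,\phi*\nu^0(x)$. We also have $\phi*\nu^k(x)\ge(1-\pi_k)\,\phi*\nu^0(x)$.

The vector $F^0(x)$ is an average of values $f(x-z)$ with $\|z\|\le1$. Thus (B.3) and (B.7) imply
$$
\|F^k(x)-F^0(x)\|\le C_0d\,\sigma_{\max}^{-\gamma}\pi_k\qquad\text{if }\pi_k\le1/2.
$$
The tolerance in (2.6) is at least $\delta\sigma_{\max}^{2-\gamma}$ here. It is exceeded for at most $2+C_0d/(\delta\sigma_{\max}^2)$ indices.

### B.5 Completion of the proof

Let $\widetilde F^k(x)=F^0(x)$ wherever this satisfies (2.6) for $F^k$, and $\widetilde F^k(x)=F^k(x)$ elsewhere. At every $x$, these fields differ from $F^0$ for at most
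$$
\ell=21d+C_0d/(\delta\sigma_{\max}^2)
$$
indices. The measures $\omega_k+\xi_k$ and $\omega_k$ have equal mass. A draw from $Q^0$ therefore serves for $Q^k$ unless it selects the component $\omega_k$. Lemma A.1 gives the second claim of Theorem 2.2. ∎

## Appendix C: Blind Posterior Sampling

### C.1 Proof of Theorem 3.1

**Inversion.** Put $x^*=(x-y)/\|x-y\|^2$ and $w_j=w_y(\{\mu_j\})$. The identity
$$
\|x^*-z^*\|=\frac{\|x-z\|}{\|x-y\|\,\|z-y\|}
$$
gives
$$
\|x-y\|^{d-2}u_Q(x)=u_Q(y)\,U(x^*),\qquad U(\zeta)=\sum_jw_j\|\zeta-\mu_j^*\|^{2-d}.
$$
Inversion is conformal, so it maps the trajectories of (3.1), up to a time change, to those of $\dot\zeta=\nabla U(\zeta)$. The start is uniform on the sphere $\Sigma$ of radius $1/\varepsilon$, and $0<\|\mu_j^*\|\le1/\rho$.

**The flux through $\Sigma$ is nearly uniform.** Let $s=\varepsilon/\rho\le1/2$. The inward normal component of $\nabla U$ on $\Sigma$, divided by $(d-2)\varepsilon^{d-1}$, lies in
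$$
\big[(1-s)(1+s)^{-d},\ (1-s)^{1-d}\big]\subset[e^{-2ds},e^{2ds}].
\tag{C.1}
$$

**Flux is conserved.** Surround the $\mu_j^*$ by small disjoint spheres $\Sigma_j$, on and inside which $\nabla U$ has a component toward $\mu_j^*$ bounded away from zero. A trajectory reaching $\Sigma_j$ ends at $\mu_j^*$.

Between the spheres, $\nabla U$ is smooth and divergence-free. If the points of $\Sigma$ whose trajectories never leave this region had flux $\varphi>0$, they would sweep volume $\varphi t$ by time $t$. This is impossible in a bounded region, so almost every trajectory reaches some $\Sigma_j$. By the same argument backward in time, almost every point of $\Sigma_j$ is reached from $\Sigma$.

The hitting map preserves flux. By Gauss's law, the starts leading to $\mu_j^*$ therefore carry flux $(d-2)|S^{d-1}|\,w_j$. Comparing flux with area through (C.1) gives the stated bounds. At most one trajectory passes through $\zeta=0$, which corresponds to $x=\infty$, and it has probability zero. ∎

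### C.2 Proof of Proposition 3.2

**Typical observations.** Let $a=(d-2)/2$ and $m=\max_x\|x\|^{d-2}\mathcal N(x;0,\sigma^2I)$. The maximum occurs at $\|x\|^2=2a\sigma^2$, and Stirling's bound gives
$$
m\,|S^{d-1}|=\frac{\lambda\,(a/e)^a}{\Gamma(a+1)}\le\frac\lambda{\sqrt{\pi(d-2)}}.
$$
Accept $z\sim w_y$ with probability $\|y-z\|^{d-2}\mathcal N(y;z,\sigma^2I)/m$. The accepted point has the Gaussian posterior distribution, and the expected number of draws is $m\,u_Q(y)/p_\sigma(y)$.

Let $\mathcal G=\{\|Y\|\le R_0\}$ with $R_0=1+2\sigma\sqrt d$. Gaussian concentration gives $\mathbb P[\mathcal G]\ge1-e^{-d/2}$. By (N),
$$
\mathbb E[\mathcal T\mathbf 1_{\mathcal G}]
=m\int_{\|y\|\le R_0}u_Q(y)\,dy
\le\tfrac12m\,|S^{d-1}|R_0^2
\le\frac{\lambda+4d}{\sqrt{\pi(d-2)}}.
$$

**One zero coordinate.** In $\mathbb R^{d+1}$, take the point $(0,t)$ with $t^2=(d-1)/\lambda$. Its blind posterior is proportional to
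$$
\Big(1+\frac{\lambda\|z\|^2}{d-1}\Big)^{-(d-1)/2}Q(dz).
$$
Accept a draw with probability
$$
e^{-\lambda\|z\|^2/2}\Big(1+\frac{\lambda\|z\|^2}{d-1}\Big)^{(d-1)/2}.
$$
Since $s-s^2/2\le\log(1+s)\le s$ for $s\ge0$, this lies between $e^{-\lambda^2/(4(d-1))}$ and $1$. The accepted point has distribution $Q_\lambda$. ∎
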